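# A Short Proof of the Network Calculus Service Curves of the TSN/BLS Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strict minimum and maximum service curves stated by Finzi, Mifdaoui, Frances and Lochin for the Burst Limiting Shaper (BLS) node, with their constants and for any number of classes and shapers. The minimum curve follows from one lemma, proved at the first instant where the lag of the shaped class is largest. No saturation time is estimated for this curve, and no limit is taken. As in their model, the BLS node is charged only for the rate of higher-priority traffic, while bursts and lower-priority blocking are charged to the static priority node. This convention is necessary: read as a guarantee for the whole port, the curve is false in general. With leaky-bucket higher-priority traffic, the same lemma shows that the convolution of the two node curves is a strict service curve of the port. The maximum curve, valid while a backlogged medium class outranks the low BLS priority, follows from a short count.

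**Table 1.** Notations (the shaped class $k$ is fixed, and its index is mostly omitted)

| Symbol | Meaning |
|---|---|
| $C$ | Link speed |
| $MFS_j$ | Largest frame size of class $j$ |
| $x(t)$ | Credit of class $k$ |
| $L_M,\ L_R$ | Maximum and resume credit levels |
| $I_{send},\ I_{idle}$ | Credit slopes |
| $p_H,\ p_L$ | High and low priorities of class $k$ |
| $HC,\ MC,\ LC$ | Classes that can be above $p_H$, between $p_H$ and $p_L$, below $p_L$ |
| $M$ | $\max_{j\in MC}MFS_j$ (an empty maximum is $0$) |
| $r,\ b_H$ | Total rate and total burst of $HC$ |
| $R,\ R^*$ | Cumulative input and output of class $k$ |
| $O(u,v)$ | Bits of outer frames sent in $]u,v]$ (Section 4.1) |

## 1 Introduction

Carrying flight control, current avionics and best-effort traffic on one AFDX network requires a scheduler that protects the critical flows without starving the others. The Burst Limiting Shaper (BLS), proposed within Time Sensitive Networking (TSN) [12], does so by moving a queue between two priority levels. Its use in avionics depends on worst-case bounds, and these should have proofs that are easy to check.

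Finzi, Mifdaoui, Frances and Lochin [1] analysed ports with multiple classes and multiple BLS. Their main result is a strict minimum service curve for the BLS node [1, Th. 4], accompanied by a maximum service curve [1, Th. 5]. The difficulty is that the credit saturates, and then stops recording what the link does. Their derivation bounds how often and for how long this happens.

For the minimum curve, this bookkeeping can be avoided. We measure the lag of the shaped class, in suitable units, and observe two facts. A low-priority phase adds at most one unit of lag. A climb of the credit from zero to its maximum removes at least one unit. Hence, whatever was lost at zero credit, the next low-priority phase cannot set a new record for the lag.

Our contributions are the following: (i) **first**, a proof of both curves from the scheduling rules alone, under the conventions of [1] made explicit in Section 4; (ii) **second**, a direct proof, for leaky-bucket higher-priority traffic, of the port guarantee that [1] derives from the minimum curve by concatenation.

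Section 2 describes the BLS and the earlier proofs. Sections 3 and 4 give the framework and the model. Section 5 states the results and explains why the conventions are needed. Appendix A contains the complete proofs.

## 2 Background and Related Work

We first recall the rules of the shaper, then review the existing analyses and the ideas we borrow.

### 2.1 Burst Limiting Shaper

The shaper of class $k$ has thresholds $0\le L_R<L_M$ and slopes $I_{idle},I_{send}>0$, with $I_{idle}+I_{send}=C$. Its credit $x(t)\in[0,L_M]$ is continuous. Initially $x=0$ and the priority is high. Then:

- while class $k$ transmits, $x$ rises at rate $I_{send}$, stopping at $L_M$;
- at all other times, $x$ falls at rate $I_{idle}$, stopping at $0$;
- the priority becomes low when $x$ reaches $L_M$, and becomes high again when $x$ falls to $L_R$.

Thus each low-priority phase begins with $x=L_M$, and $x>L_R$ as long as it lasts. Class $k$ may still transmit during such a phase.

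### 2.2 Existing Worst-case Timing Analyses of the BLS

Thiele and Ernst [6] studied the BLS with Compositional Performance Analysis. Within Network Calculus there are two approaches, both due to Finzi et al.

**Window-based approach.** The proof in [2], see also [3], counts sending and idle windows. It is short, but it treats three classes only. It also uses the sending window $(L_M-L_R)/I_{send}$, which gives a smaller guaranteed rate than [1] when $L_R>0$ and $M>0$.

**Continuous credit-based approach.** This method was introduced for three classes in [4] and generalized in [1]. A journal treatment appeared as [5]; our comparisons and numbering refer to [1]. The proof rests on three lemmas: a credit balance with two saturation terms, and a bound for each term. The rate is then obtained from a limit over long intervals, and the latency from the longest pause in service. These two facts do not by themselves give the rate-latency inequality on intervals of intermediate length. Our argument treats all lengths at once.

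**Ideas used here.** Balancing gained and consumed credit comes from [1, 4]. Looking back to the last zero of a credit is usual for the Credit-Based Shaper [8]. Our lag is a difference of normalized services, as in Golestani's fairness measure [9] and Bouillard's bandwidth-sharing policies [10]. Converting such a comparison into a BLS service curve is done in [2]. Our proof of the maximum curve combines the window count of [2] with the balance of [1], and the busy-period argument in Appendix A.4 is the standard one for static priority [11]. The new step is Lemma 1.

## 3 Network Calculus framework

We need only the following definitions [7]. We write $z^+=\max(z,0)$ and $(f\otimes g)(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}$.

**Definition 1 (Leaky bucket).** A flow is $(b,r)$-constrained if it carries at most $b+r\delta$ bits in any interval of length $\delta$.

**Definition 2 (Strict minimum service curve).** An interval $]s,t]$ is a backlogged period of a class if the class has untransmitted bits throughout it. A function $\beta$ is a strict minimum service curve if $R^*(t)-R^*(s)\ge\beta(t-s)$ on every such period.

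**Definition 3 (Maximum service curve).** A function $\gamma$ is a maximum service curve during a period if $R^*(t)\le R(s)+\gamma(t-s)$ for all $s\le t$ in that period.

Since $R^*\le R$, Definition 3 holds as soon as $R^*(t)-R^*(s)\le\gamma(t-s)$. We also recall that the convolution of two rate-latency curves has the smaller of the two rates and the sum of the two latencies.

## 4 System Model

In this section, we describe the port, the traffic and the BLS node.

### 4.1 Output port model

The port is a work-conserving link of rate $C$ with a non-preemptive static priority (NP-SP) scheduler. Frames enter their queues whole, and only finitely many are sent in a bounded interval. Arrivals and priority changes take effect before a selection made at the same instant. No other class uses the levels $p_H$ and $p_L$.

The other classes may have their own BLS, so a class may belong to several of $HC$, $MC$ and $LC$. We therefore classify their frames by the priority they have when selected. A frame is **medium** if this priority lies between $p_H$ and $p_L$, and **outer** otherwise. A medium frame has size at most $M$.

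We say that **$MC$ is backlogged** when some class of $MC$ is backlogged and currently outranks $p_L$. The second condition is automatic for unshaped classes. It is used implicitly in the proof of [1, Lemma 3].

### 4.2 Traffic model

Each class $h\in HC$ is $(b_h,r_h)$-constrained. The constraint bears on its output or, if $h$ is always above $p_H$, may bear on its arrivals instead. Output curves are likewise used for shaped classes in [1, Th. 6]; we take these curves as given. We set $r=\sum_{h\in HC}r_h$ and $b_H=\sum_{h\in HC}b_h$. The arrivals of the other classes are arbitrary.

### 4.3 BLS node

In [1], the port is split into a BLS node and an NP-SP node. The traffic between them is not defined, but [1, App. B.2] specifies what each node accounts for. The BLS node is charged for the medium frames and for the rate $r$. The bursts of $HC$ and the blocking by $LC$ are charged to the NP-SP node.

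To make this precise, we let $b$ bound the outer traffic in excess of the rate $r$, as in Eq. (2) below. The statement about the **BLS node** is the case $b=0$. We prove the guarantee for every $b\ge0$, so it also covers the physical port.

## 5 Worst-case Timing Analysis

We state the curves of the BLS node, then the guarantee of the port. We end with a discussion of the conventions.

### 5.1 BLS node service curves

The constants of [1, Th. 4] are

$$\tau=\frac{L_M-L_R}{I_{idle}}+\frac MC,\qquad L_R^{min}=\Big(L_R-\frac MC I_{idle}\Big)^+,\qquad \sigma=\frac{L_M-L_R^{min}}{I_{send}},$$

$$MFS^{sat}=\Big(M-\frac{C}{I_{idle}}L_R\Big)^+,\qquad \rho=\Big(C-r-\frac{MFS^{sat}}{\sigma+\tau}\Big)\frac{I_{idle}}{C}.$$

There, $\tau$ and $\sigma+\tau$ are written $\Delta^{k,\beta}_{idle}$ and $\Delta^{k,\beta}_{inter}$. The curve is

$$\beta^{bls}(t)=\rho\,(t-\tau)^+.$$

Whenever this curve is used we assume $\rho>0$, since it guarantees nothing otherwise. This implies $r<C$. Periods shorter than $\tau$ need no proof, since the curve vanishes there.

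**Theorem 1 (Strict minimum service curve of the BLS node; [1, Th. 4]).** *Let $]s,t]$ be a backlogged period of class $k$, of length $\delta\ge\tau$. Then*

$$R^*(t)-R^*(s)\ \ge\ \frac{\sigma}{\sigma+\tau}\Big(C(\delta-\tau)-O(s+\tau,t)\Big).\tag{1}$$

*Consequently, if $b\ge0$ satisfies*

$$O(s+\tau,t)\le r(\delta-\tau)+b,\tag{2}$$

*then*

$$R^*(t)-R^*(s)\ \ge\ \rho\Big(\delta-\tau-\frac{b}{C-r}\Big)^+.\tag{3}$$

*In particular, the BLS node ($b=0$) offers class $k$ the strict minimum service curve $\beta^{bls}$.*

Eq. (1) says that class $k$ receives at least the share $\sigma/(\sigma+\tau)$ of what the outer frames leave after time $s+\tau$. It is a rearrangement of the lag bound of Appendix A.1. The calculation is in Appendix A.2.

**Corollary 1 (Port without higher classes).** *Suppose that $HC=\emptyset$, as in the three-class port of [1], and let $\ell_{LC}=\max_{j\in LC}MFS_j$. The port offers class $k$ the strict minimum service curve $\rho\,(t-\max(\tau,\ell_{LC}/C))^+$. This is $\beta^{bls}$ itself when $\ell_{LC}\le C\tau$.*

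*Proof.* All outer frames are below $p_L$, so none starts while class $k$ is backlogged. Hence Eq. (2) holds with $r=0$ and $b=(\ell_{LC}-C\tau)^+$. ∎

**Theorem 2 (Maximum service curve of the BLS node; [1, Th. 5]).** *Let*

$$\Delta_{send}=\frac{MFS_k}{C}+\frac{L_M-L_R}{I_{send}},\qquad \Delta_{idle}=\frac{L_M-L_R}{I_{idle}},\qquad b^{max}=\frac{C L_M}{I_{send}}+MFS_k.$$

*The function $Ct$ is always a maximum service curve for class $k$. While $MC$ is backlogged in the sense of Section 4.1, so is*

$$\gamma^{bls}(t)=\frac{\Delta_{send}\,Ct+\Delta_{idle}\,b^{max}}{\Delta_{send}+\Delta_{idle}}.$$

The idea is that each frame that saturates the credit forces a pause of length at least $\Delta_{idle}$. The proof is in Appendix A.3.

### 5.2 Output port multiplexer service curve

Let $\ell=\max_{j\notin HC}MFS_j$, class $k$ included. At high priority, the NP-SP node of [1] has the curve $\beta^{sp}(t)=((C-r)t-b_H-\ell)^+$. The next result is the part of [1, Th. 6] obtained there by concatenation.

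**Theorem 3 (Strict minimum service curve of the port).** *Under the traffic model of Section 4.2, the port offers class $k$ the strict minimum service curve*

$$(\beta^{bls}\otimes\beta^{sp})(t)=\rho\Big(t-\tau-\frac{b_H+\ell}{C-r}\Big)^+.$$

It suffices to check that Eq. (2) always holds with $b=b_H+\ell$. This is done in Appendix A.4.

### 5.3 Discussion: can the conventions be dropped?

**Minimum curve.** The curve $\beta^{bls}$ alone is not a service curve of the whole port in general. Take $C=1$, $I_{idle}=I_{send}=r=\frac12$, $L_M=1$, $L_R=\frac12$, and all frames of size $1$. Then $\tau=2$ and $\rho=\frac14$. Let three frames of $HC$ and one frame of class $k$ reach an empty port at time $0$. Class $k$ receives nothing in $]0,3]$, although $\beta^{bls}(3)=\frac14$.

Even one frame of $HC$, of size $h$, is enough if medium frames can have any size up to $M>0$. Start at the end of a class-$k$ frame, with $x=L_M$ and class $k$ backlogged. Send medium frames for a time $\Delta_{idle}-\varepsilon$, then one of size $M$, during which the frame of $HC$ arrives. Class $k$ waits for $\tau-\varepsilon+h/C$, which exceeds $\tau$ for small $\varepsilon$. A frame of $LC$ longer than $C\tau$ can also cause a wait longer than $\tau$. Hence [1, Th. 4] has to be read with the division between nodes described in Section 4.3.

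**Maximum curve.** Consider two shaped classes with interleaved priority levels, alone on the port and always backlogged. Each belongs to the set $MC$ of the other, and together they fill the link. For small idle slopes, however, the rates of their two curves $\gamma^{bls}$ sum to less than $C$. Hence Theorem 2 does need the backlogged medium class to outrank $p_L$.

## 6 Conclusion

We have proved the two BLS node curves of Finzi et al. with their original constants, under the conventions of Section 4. For the minimum curve, one bound on the lag replaces the saturation estimates and the passage to the limit. With leaky-bucket higher-priority traffic, the same bound shows that the convolved curve is a strict service curve of the physical port.

## Appendix A. Service curve proofs

We first prove the lag lemma, then the three theorems.

### A.1 Lag Lemma

The definitions give $L_M-L_R^{min}=\min(L_M,\ L_M-L_R+I_{idle}M/C)$, that is,

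$$I_{send}\,\sigma=\min(L_M,\ I_{idle}\,\tau).\tag{4}$$

Fix a backlogged period $]s,t]$ of class $k$. The link is busy throughout it. For $u\in[s,t]$, let $K(u)$ be the time spent sending class $k$ in $[s,u]$. Let $W(u)$ be the remaining time in $[s,u]$, leaving out the time spent on outer frames after $s+\tau$. The **lag** of class $k$ is

$$f(u)=\frac{W(u)}{\tau}-\frac{K(u)}{\sigma}.$$

It is continuous and piecewise linear, with $f(s)=0$.

**Lemma 1 (Lag bound).** *We have $f\le1$ on $[s,t]$.*

*Proof.* Suppose that the credit is positive on a subinterval $]y,z[$. There, it falls at rate $I_{idle}$ whenever class $k$ is not sending, and rises at rate at most $I_{send}$ otherwise. So

$$I_{idle}\big(W(z)-W(y)\big)-I_{send}\big(K(z)-K(y)\big)\le x(y)-x(z).$$

Let $\lambda$ be either $I_{idle}\tau$ or $I_{send}\sigma$. By Eq. (4), $\lambda/\tau\le I_{idle}$ and $\lambda/\sigma\ge I_{send}$. Hence

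$$f(z)-f(y)\le\frac{x(y)-x(z)}{\lambda}.\tag{5}$$

Now let $u$ be the **first** instant at which $f$ attains its maximum on $[s,t]$, and suppose that $f(u)>1$.

*The low-priority phase adds at most one.* Since $W(u)>\tau$, we have $u>s+\tau$. As $f$ is increasing just before $u$, a medium frame is then being sent. This frame started at an instant $v\ge u-M/C>s$. Class $k$ was backlogged at $v$ and was not selected, so its priority was low. Let $w$ be the start of that low-priority phase, or $w=s$ if it started earlier. On $[w,v]$ we have $x>L_R\ge0$. Eq. (5) on $]w,v[$ with $\lambda=I_{idle}\tau$, together with $u-v\le M/C$, gives

$$f(u)-f(w)\le\frac{L_M-L_R}{I_{idle}\,\tau}+\frac{M}{C\tau}=1.\tag{6}$$

*The preceding climb removes at least one.* By Eq. (6), $f(w)>0$. So $w>s$, and therefore $x(w)=L_M$. If the credit were positive on $]s,w[$, Eq. (5) would give $f(w)\le0$. Hence the credit has a last zero $y$ in $]s,w[$. Eq. (5) on $]y,w[$ with $\lambda=I_{send}\sigma\le L_M$ gives

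$$f(w)-f(y)\le-\frac{L_M}{I_{send}\,\sigma}\le-1.\tag{7}$$

Adding Eqs. (6) and (7) gives $f(y)\ge f(u)$ with $y<u$. This contradicts the choice of $u$. ∎

### A.2 Th. 1: strict minimum service curve

We have $R^*(t)-R^*(s)=CK(t)$ and $W(t)=\delta-K(t)-O(s+\tau,t)/C$. Substituting into $f(t)\le1$ gives Eq. (1).

It remains to compare the constants. Let $\eta=\sigma/(\sigma+\tau)$. By the definitions and Eq. (4),

$$MFS^{sat}\,\frac{I_{idle}}{C}=(I_{idle}\tau-L_M)^+=I_{idle}\tau-I_{send}\sigma.$$

Since $I_{idle}+I_{send}=C$, it follows that

$$\Big(C-\frac{MFS^{sat}}{\sigma+\tau}\Big)\frac{I_{idle}}{C}=I_{idle}-\frac{I_{idle}\tau-I_{send}\sigma}{\sigma+\tau}=\eta C.$$

In particular $\eta\le I_{idle}/C$, so $\rho=\eta C-rI_{idle}/C\le\eta(C-r)$. The output is nonnegative, so Eqs. (1) and (2) give

$$R^*(t)-R^*(s)\ge\eta(C-r)\Big(\delta-\tau-\frac b{C-r}\Big)^+\ge\rho\Big(\delta-\tau-\frac b{C-r}\Big)^+.$$

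This is Eq. (3). ∎

### A.3 Th. 2: maximum service curve

The bound $Ct$ is the link capacity. Now let $MC$ be backlogged on $]s,t]$, let $\delta=t-s$, and let $K$ be the time spent sending class $k$ in this interval.

Let $n$ be the number of class-$k$ frames that hold the credit at $L_M$ for a positive time within $]s,t]$. Each of them ends with $x=L_M$ and low priority. While $MC$ is backlogged, class $k$ cannot then start a frame until the credit has fallen to $L_R$, which takes $\Delta_{idle}$. Hence

$$(n-1)\Delta_{idle}\le\delta-K.$$

The credit rises at rate $I_{send}$ for a time at least $K-n\,MFS_k/C$, and falls for a time at most $\delta-K$. Its net increase is at most $L_M$, so

$$I_{send}\Big(K-n\frac{MFS_k}{C}\Big)-I_{idle}(\delta-K)\le L_M.$$

Eliminating $n$ gives

$$K\le\frac{b^{max}}{C}+\Big(\frac{MFS_k}{C\Delta_{idle}}+\frac{I_{idle}}{I_{send}}\Big)(\delta-K)=\frac{b^{max}}{C}+\frac{\Delta_{send}}{\Delta_{idle}}(\delta-K).$$

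Solving for $K$, we obtain $R^*(t)-R^*(s)=CK\le\gamma^{bls}(\delta)$. ∎

### A.4 Th. 3: service curve of the port

Let $]s,t]$ be a backlogged period of class $k$ with $u=s+\tau\le t$. In the busy period of the link containing $u$, let $v\le u$ be the last instant at which a class outside $HC$ starts a frame. If there is none, let $v$ be the start of that busy period.

A class that is always above $p_H$ has no bits left over from before $v$. Thus, under either form of the constraint in Section 4.2, the classes of $HC$ send at most $b_H+r(t-v)$ bits in $]v,t]$.

Apart from at most one frame of size at most $\ell$, started at $v$, all bits sent in $]v,u]$ belong to $HC$. The same holds for the outer bits in $]u,t]$, because no frame below $p_L$ starts while class $k$ is backlogged. Therefore

$$C(u-v)+O(u,t)\le\ell+b_H+r(t-v).$$

Since $r<C$, this gives Eq. (2) with $b=b_H+\ell$, and Theorem 1 yields the stated curve. It equals $\beta^{bls}\otimes\beta^{sp}$ because $\rho\le C-r$. ∎
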